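# A Square-Root Law for Worst-Case Spoilers under Anonymous Paretian Rules for Ranked Party Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A party is a spoiler if its withdrawal costs other parties seats. We determine, up to a constant factor, how small this cost can be made in the worst case when voters submit complete strict rankings and a deterministic rule allocates $k$ indivisible seats. The rule must be anonymous and Paretian, the latter meaning that a party unanimously ranked below another gets no seats. With at most $n\ge4$ parties, the answer is $\Theta(\min\{n,\sqrt k\})$ seats. The upper bound comes from a new rule that loses at most $2\sqrt{2k}+1$ seats however many parties run. If every party must also fall short of its first-preference quota by less than $\delta\ge1$ seats, the answer is $\Theta(\min\{n,\sqrt k+k/\delta\})$.

## 1 Introduction

Boratyn, Słomczyński, Stolicki and Szufa [3] call a party a *spoiler* if its removal lowers the payoff of another party. They prove that perfect proportionality is the only spoiler-proof seats-votes function. They leave two directions for future work: approximate spoiler-proofness, and the resilience of ranked-ballot methods such as the single transferable vote (STV).

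We study the two together, for a house with indivisible seats. Rankings tell a rule where the voters of a withdrawing party will go, so the rule can try to prepare for every withdrawal. We find how far such preparation can succeed.

### 1.1 Contribution

All results concern deterministic rules, complete strict rankings, and the worst case over profiles.

**First.** We construct an anonymous Paretian rule under which a withdrawal costs the remaining parties at most $2\sqrt{2k}+1$ of the $k$ seats. Its excess electoral impact, in the sense of [3], tends to zero as $k$ grows, uniformly in the numbers of parties and voters.

**Second.** We prove that every anonymous Paretian rule admits a loss of $\Omega(\min\{n,\sqrt k\})$ seats in an election with at most $n\ge4$ parties.

**Third.** We find the trade-off with proportionality. If such a rule must also keep each party's shortfall from its first-preference quota below $\delta\ge1$, the optimal loss is $\Theta(\min\{n,\sqrt k+k/\delta\})$. In particular, ordinary lower quota exposes a constant fraction of the house to a single spoiler once $n\ge\max\{k,4\}$.

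### 1.2 Related Work

Spoilers in party elections were first studied by Kaminski [14]. Exact immunity to withdrawals is well understood. For a single winner, candidate stability and unanimity lead to dictatorship [8]. For lotteries, analogous conditions lead to random dictatorship, as shown by Pattanaik and Peleg [17] and Rodríguez-Álvarez [18].

In our setting, such arguments show that some spoiler must cost *one* seat. From above, the largest remainders rule gives $\min\{n/2,k\}$. We know of no earlier result that narrows this gap asymptotically. Quantitative theorems such as [15, 16] measure gains from manipulation or the frequency of paradoxes, rather than the effect of indivisible seats.

Other work examines particular rules. Brubach, Jones, McCune and Wilson [5] show that deleting one losing candidate can replace all winners under STV and several other committee rules. Bredereck et al. [4] bound the effect of a single swap in one vote. Delemazure [6] studies the removal of approximate clones. Delemazure et al. [7] study independence axioms for ranked party elections with thresholds.

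Our proofs borrow several tools:

- The construction uses chain packings [12], their flow formulation [10], and the usual cycle argument for perturbed flows [11]. Its pooling step resembles the pot-and-ladle formula of [9].
- Appendix B adapts the random dictatorship argument of [17] to errors and clones, and uses the doubling argument of Hyers [13].
- Appendix C uses self-correction in the manner of Blum, Luby and Rubinfeld [2], and a topological obstruction of the kind familiar from deterministic rounding [19].

## 2 Introductory Example

Let $V>2k$ and consider the following first preferences. For each $j$, two supporters of $S$ rank $B_j$ second.

| party | votes | seats | votes without $S$ | seats without $S$ |
|---|---|---|---|---|
| each of $A_1,\dots,A_k$ | $V+1$ | 1 | $V+1$ | 0 |
| each of $B_1,\dots,B_k$ | $V$ | 0 | $V+2$ | 1 |
| $S$ | $2k$ | 0 | – | – |

The seats shown are those of the Jefferson–D'Hondt, Webster–Sainte-Laguë and largest remainders rules [1]. Under each of them, a seatless party moves the entire house, because many parties cross a rounding boundary together.

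Rounding does little harm if only $m$ parties can win seats. We could therefore shortlist the $m$ undominated parties with the lowest indices. However, a withdrawing party may have been the only one to dominate $m$ low-indexed parties, which then replace the whole list.

We shall construct a shortlist in which any withdrawal displaces at most one entry. That change will cost about $k/m$ seats, and rounding about $m$ more. Balancing the two gives $\sqrt k$.

## 3 Preliminaries

Fix the number of seats $k\ge1$. A *profile* $\mathbf w$ on a finite nonempty set of parties $P\subset\mathbb N$ is a list of $N\ge1$ linear orders on $P$. Deleting party $i$ from every vote gives $\mathbf w_{-i}$. The *quota* $q_j(\mathbf w)$ is $k$ times the fraction of voters who rank $j$ first.

Party $l$ *dominates* $j$ if every voter prefers $l$ to $j$. This is a strict partial order, and deleting a party does not change it on the remaining ones. A set of parties is a set of *clones* if it is contiguous in every vote.

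**Definition 1 (Seat Rule).** A *seat rule* $F$ maps every profile on every $P$ to a vector in $\mathbb Z_{\ge0}^P$ with sum $k$. We consider three properties:

- **anonymity:** permuting the votes does not change the outcome;
- **Pareto:** dominated parties receive no seats;
- **$\delta$-lower quota**, for $1\le\delta\le\infty$: always $F_j(\mathbf w)>q_j(\mathbf w)-\delta$.

For $\delta=1$ the last property is ordinary lower quota, and for $\delta=\infty$ it is vacuous. Rules may use party indices. Some such asymmetry is needed already for two tied parties and odd $k$.

We write $x^+$ for the coordinatewise positive part of a vector, $\|x\|$ for its $L_1$ norm, and $x_J=\sum_{j\in J}x_j$. The indicator vector of $J$ is $\mathbf 1_J$, and $\mathbf 1$ is the all-ones vector. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

## 4 Worst-Case Spoiler Loss

**Definition 2 (Spoiler Loss).** The *loss* caused by party $i$ is
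$$\ell_i(\mathbf w)=\sum_{j\ne i}\bigl(F_j(\mathbf w)-F_j(\mathbf w_{-i})\bigr)^+ .$$
Let $s_n(F)$ be its maximum over all $i$ and all profiles with between $2$ and $n$ parties. Let $s^*(n,k,\delta)$ be the minimum of $s_n(F)$ over anonymous Paretian seat rules with $\delta$-lower quota.

The excess electoral impact of [3] equals $2\ell_i/k$. Indeed, the nearest allocation in which no remaining party loses is reached by moving $\ell_i$ seats back.

**Theorem 1.** *For all $n\ge4$, $k\ge1$ and $1\le\delta\le\infty$,*
$$s^*(n,k,\delta)=\Theta\Bigl(\min\Bigl\{n,\ \sqrt k+\frac k\delta\Bigr\}\Bigr).$$

The upper bound is proved in Section 5 and the lower bound in Section 6.

*Remark 4.1.* For $\delta=\infty$, neither axiom can be dropped. Giving all seats to the first voter's favorite is Paretian and has no spoilers. Giving all seats to the party of lowest index is anonymous and has no spoilers.

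## 5 The Chain Rule

**Rule 1 (Largest Remainders).** To round a nonnegative vector with sum $k$, round every entry down and give the unassigned seats to the largest remainders, breaking ties by index. The *largest remainders rule* applies this rounding to $q$.

Fix an integer $m\ge1$. A *packing* is a family of at most $m$ disjoint nonempty chains of the dominance order. The *top* of a chain is the member that dominates its other members. Among the packings that cover the most parties, select one by the fixed lexicographic order described in Appendix A.

**Definition 3 (Menus).** The selected packing defines a list of $m$ *menus*. Each chain contributes the set consisting of its top and all parties dominating that top. If there are fewer than $m$ chains, the list is completed with copies of $P$.

Let $g_j$ be the probability that $j$ is the favorite of a uniformly random voter in an independent, uniformly random menu from this list.

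**Rule 2 (Chain Rule).** Put
$$r=\sum_j\min\{q_j,k/m\},\qquad f_j=(q_j-k/m)^++r\,g_j .$$
The *chain rule* rounds $f$ by largest remainders.

In other words, every party pays at most $k/m$ seats into a common pool, and the pool is distributed through the menus.

**Theorem 2.** *The chain rule is anonymous and Paretian, satisfies $(k/m+1)$-lower quota, and has $s_n\le 2k/m+m$ for every $n$. The largest remainders rule is anonymous and Paretian, satisfies $1$-lower quota, and has $s_n\le n/2$.*

*Sketch of Proof.* A favorite from a menu is always the top of a chain, so $f$ has at most $2m$ nonzero entries. Packings correspond to circulations in a network, and deleting a party changes the optimal circulation along at most one cycle. Hence all menus but one survive. Within a surviving menu, a withdrawal can only help the other parties. The full proof is in Appendix A. ∎

Taking $m=\lceil\sqrt{2k}\rceil$ gives a loss of at most $2\sqrt{2k}+1$.

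*Proof of the upper bound in Theorem 1.* Largest remainders gives $\min\{n/2,k\}$, which suffices if $\delta<2$. For $\delta\ge2$, we may also use the chain rule with $m=\lceil\max\{\sqrt{2k},2k/\delta\}\rceil$. Then $k/m+1\le\delta$, and the loss is $O(\sqrt k+k/\delta)$. ∎

*Remark 5.1.* The chain rule can give a party far more than its quota. This is unavoidable for a Paretian rule whose loss never exceeds some $s$ much smaller than $k$. Take $N$ voters with distinct first choices, and let $W$ be the set of parties that win seats. Insert a new party $e$ immediately above the best member of $W$ in every vote. Then $W$ gets nothing. The other old parties get at most $s$ seats, since deleting $e$ leaves them with none. So $e$ gets at least $k-s$ seats, although $q_e\le k^2/N$.

## 6 The Lower Bound

**Definition 4 (Block Profile).** An *$m$-block profile* has *local* parties $1,\dots,m$ and two *national* parties $a,b$. The local parties are clones. Every voter belongs to one of $m$ *regions*, and voters in region $j$ order the local parties as
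$$j\succ j-1\succ\dots\succ1\succ j+1\succ\dots\succ m.$$

Note that every set $\{1,\dots,i\}$ is then a set of clones. We play two statements against each other. The first says that a small loss forces approximate proportionality on block profiles.

**Theorem 3.** *Let $F$ be anonymous and Paretian, $n\ge4$, and $s=s_n(F)$. Then $s\ge1$. Moreover, if $m+3\le n$, then $\|F-q\|=O(ms)$ on every $m$-block profile.*

*Sketch of Proof.* Two out of three clones can be merged while moving only $O(s)$ seats. Repeated merging leaves at most four parties, and with so few parties anonymity forces proportionality within $O(s)$. The full proof is in Appendix B. ∎

The second says that even very coarse proportionality forces a large loss.

**Theorem 4.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $F$ be anonymous and Paretian, $1\le m\le ck$, and $n\ge m+3$. If $\|F-q\|\le ck$ on every $m$-block profile, then $s_n(F)\ge cm$.*

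*Sketch of Proof.* An integer allocation that follows $m$ independently varying quotas must somewhere jump in many coordinates at once. Such a jump need not create a spoiler: a national party may gain many seats as soon as it becomes slightly stronger.

To control these jumps, we alternately raise $a$ and lower $b$, so that the jumps accumulate in the surplus of $a$. This surplus is bounded, so a typical unit cube of quota vectors has no large jump. Averaging and self-correction give one such cube on which the allocation also follows the quotas. Brouwer's theorem then yields a contradiction. The full proof is in Appendix C. ∎

*Proof of the lower bound in Theorem 1.* Let $F$ satisfy the three properties, and put $s=s_n(F)\ge1$. Take $m=\lfloor s/c\rfloor+1$, so that $s<cm$ and $m\le2s/c$.

If $n<m+3$, then $s=\Omega(n)$. If $m>ck$, then $s=\Omega(k)$. Either bound suffices.

Otherwise, Theorem 4 gives an $m$-block profile with $\|F-q\|>ck$. Theorem 3 yields $k=O(ms)=O(s^2)$. The $\delta$-lower quota yields
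$$ck<\|F-q\|=2\|(q-F)^+\|\le2(m+2)\delta .$$
Hence $s=\Omega(\sqrt k)$ and $s=\Omega(k/\delta)$. ∎

**Corollary 5.** *For $n\ge4$, every anonymous Paretian seat rule with ordinary lower quota has $s_n=\Omega(\min\{n,k\})$.*

This covers every anonymous party-list version of STV that meets lower quota and gives no seats to parties without first preferences. In the worst case, none of them improves on largest remainders by more than a constant factor.

## 7 Conclusions

With arbitrarily many parties, the best anonymous Paretian rules for ranked ballots expose a $\Theta(1/\sqrt k)$ fraction of the house to a spoiler. Under lower quota the fraction is $\Theta(1)$. In the experiments of [3], more proportional rules had smaller expected spoiler impact. In the worst case, tightening the permitted shortfall well below $\sqrt k$ has the opposite effect.

We have not optimized the constant in the lower bound, and it is small. The chain rule relies heavily on party indices when many small parties run, so it marks a limit of what is possible and is not a proposal for electoral reform. It remains open whether a loss of $O(\sqrt k)$ is compatible with guaranteeing every solid coalition its quota up to $O(\sqrt k)$ seats.

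## Appendix

### A Proof of Theorem 2

**Rounding.** Suppose that $f$ has $p$ non-integer entries. Largest remainders leaves the integer entries unchanged and rounds up, say, $u$ of the others. Let $\theta\in[0,1]$ separate the remainders rounded up from those rounded down. The total upward error equals the total downward error. This common value $e$ satisfies $e\le u(1-\theta)$ and $e\le(p-u)\theta$, so
$$e=\theta e+(1-\theta)e\le p\,\theta(1-\theta)\le p/4. \tag{A.1}$$
Deleting a party lowers no other quota. Applying (A.1) before and after the deletion bounds the loss of the largest remainders rule by $n/2$. Its other stated properties are immediate.

**Packings as circulations.** Form a network with a source, a sink, and two nodes $j^-,j^+$ for each party. The following arcs have capacity one:

- source $\to j^-$, $\ j^-\to j^+$ and $j^+\to$ sink, for every $j$;
- $j^+\to l^-$, whenever $l$ dominates $j$.

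Add a return arc from the sink to the source, with capacity $m$. Integer circulations correspond bijectively to packings. Party $j$ is a top exactly when the arc $j^+\to$ sink is used.

Fix an enumeration of all possible arcs, independently of the election. Compare flow vectors first by their total on the arcs $j^-\to j^+$, and then lexicographically. This total order is invariant under translation. The selected packing is its unique feasible maximum.

**Axioms.** The rule is anonymous, since the quotas, the dominance order and $g$ are. Also $F_j>f_j-1\ge q_j-k/m-1$.

Let $l$ be a voter's favorite in a menu. Menus are closed upwards under dominance, so $l$ is undominated. Moreover, $l$ is covered by the packing. Otherwise we could append it to the chain that defines the menu or, if the menu is a copy of $P$, start a new chain. A covered undominated party is a top.

Thus $g$ is supported on at most $m$ undominated parties. Fewer than $m$ parties have $q_j>k/m$, and they are undominated too. So the rule is Paretian, and $f$ has at most $2m$ nonzero entries.

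**Deleting a party.** Let $\phi$ and $\phi'$ be the selected circulations for $\mathbf w$ and $\mathbf w_{-i}$, both viewed in the network of $\mathbf w$. Decompose $\phi'-\phi$ into simple unit cycles whose signs agree with those of $\phi'-\phi$.

Suppose that such a cycle $C$ avoids the arc $i^-\to i^+$. Then $\phi+C$ is feasible for $\mathbf w$, and $\phi'-C$ is feasible for $\mathbf w_{-i}$. By translation invariance, one of them improves on the corresponding optimum, which is impossible. So every cycle uses that arc. As its capacity is one, $\phi'-\phi$ is zero or a single simple cycle.

A simple cycle leaves the sink at most once. If it leaves backwards along an arc $j^+\to$ sink, one top is lost. If it leaves along the return arc, one copy of $P$ is lost. Consequently, at least $m-1$ of the old menus $U$ reappear as $U\setminus\{i\}$. A voter whose favorite in $U$ is $j\ne i$ keeps that favorite. Using primes for $\mathbf w_{-i}$, we get
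$$\sum_{j\ne i}(g_j-g_j')^+\le1/m .$$
Since $q_j'\ge q_j$ for $j\ne i$, we also have $r'\ge r-k/m$. Therefore
$$\sum_{j\ne i}(f_j-f_j')^+\le r\sum_{j\ne i}(g_j-g'_j)^++(r-r')^+\le 2k/m .$$
By (A.1), each of the two roundings adds at most $m/2$. ∎

### B Proof of Theorem 3

We repeatedly use two facts. Deleting a party makes the others lose at most $s$ seats in total. If the deleted party is dominated, it frees no seats, so the seat vector moves by at most $2s$ in norm. Total losses and total gains always mean sums of positive parts.

Both lemmas below concern profiles with at most $n-1$ parties, which leaves room for one auxiliary party.

**Lemma B.1.** *If one party is raised in some votes, the other parties gain $O(s)$ seats in total. Equivalently, if it is lowered, they lose $O(s)$ in total. Renaming a party changes the seat vector by $O(s)$.*

*Proof.* Suppose first that $a$ is raised and given an unused name $a'$. Form the profile containing both, with $a'$ immediately above $a$ wherever their positions coincide. There $a$ is dominated. Deleting $a$ gives the new profile, and the others gain at most $s$. Deleting $a'$ gives the old profile, and the others lose at most $s$. From the old profile to the new one, they therefore gain at most $2s$.

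For a pure renaming, apply this in both directions. For a pure raising, rename $a'$ back to $a$. ∎

To *merge* two parties is to replace them by one party, placed at the better of their two positions in each vote. We compare its seats with the sum of theirs.

**Lemma B.2.** *Merging two members of a set of three clones changes the seat vector by $O(s)$.*

*Proof.* Let $\mathbf w^0$ be the profile in which the three clones are replaced by one party, and let that party receive $\kappa$ seats. Call the remaining parties *outsiders*.

Consider any profile obtained from $\mathbf w^0$ by replacing this party with two or three clones. Deleting all clones but one shows that the outsiders' seats exceed those in $\mathbf w^0$ by $O(s)$ in total. For the converse, insert a party $e$ immediately above all the clones. Deleting the clones, which are now dominated, shows that the outcome is within $O(s)$ of $F(\mathbf w^0)$. Deleting $e$ instead costs the outsiders at most $s$. Thus, in every such profile, the outsiders' seat vector is within $O(s)$ of that in $\mathbf w^0$, and the clones share $\kappa+O(s)$ seats.

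Let $\pi(X)$ be the number of seats of the first of two clones when exactly the voters in $X$ prefer it to the second. We fix their names; by Lemma B.1, other names change this number by $O(s)$.

Now take three clones $a_1,a_2,a_3$, and let $X_i$ be the set of voters whose best clone is $a_i$. Insert $e$ immediately above the better of $a_2,a_3$ in each vote. Deleting these two dominated parties shows that $a_1$ has $\pi(X_1)+O(s)$ seats in the enlarged profile. Deleting $e$ instead, and arguing likewise for the other clones, gives
$$F_{a_i}\ge\pi(X_i)-O(s)\qquad(i=1,2,3). \tag{B.1}$$

Next consider the profile in which $X_1$, $X_2$ and $X_3$ order the clones as $a_1a_2a_3$, $a_2a_3a_1$ and $a_3a_1a_2$, respectively. After $a_2$ is deleted, exactly $X_1$ prefers $a_1$ to $a_3$. So $a_1$ has at most $\pi(X_1)+O(s)$ seats in this profile, and similarly for the others. Hence $\kappa\le\sum_i\pi(X_i)+O(s)$. Together with (B.1), this gives
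$$\pi(X_1)+\pi(X_2)+\pi(X_3)=\kappa+O(s) \tag{B.2}$$
for every partition of the voters into three possibly empty sets. It follows that (B.1) holds with equality up to $O(s)$.

Merging $a_1$ and $a_2$ leaves $a_3$ with $\pi(X_3)+O(s)$ seats. The outsiders' seats also change by $O(s)$, and the lemma follows. ∎

**Two parties.** Apply (B.2) with no outsiders, so that $\kappa=k$. By anonymity, $\pi(X)$ depends only on $x=|X|$. Put $\varphi(x)=\pi(X)-kx/N$ and $M=\max|\varphi|$. By the Pareto property, $\varphi(0)=0$.

For $x\le N/2$, (B.2) gives $2\varphi(x)+\varphi(N-2x)=O(s)$, so $|\varphi(x)|\le M/2+O(s)$. The relation $\varphi(x)+\varphi(N-x)=O(s)$ extends this bound to all $x$. Hence $M=O(s)$.

If $s$ were zero, then for $N=k+1$ a party preferred by one voter would receive exactly $k/(k+1)$ seats. Thus $s\ge1$.

**At most $\min\{4,n-1\}$ parties.** Fix a party $j$, and insert $e$ immediately above the best party other than $j$ in each vote. Deleting the at most three parties other than $j$ and $e$, all dominated, shows that $j$ has $q_j+O(s)$ seats in the enlarged profile. Deleting $e$ instead gives $F_j\ge q_j-O(s)$. Seats and quotas have the same sum, so $\|F-q\|=O(s)$.

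**Block profiles.** Color each local party according to whether $F_j>q_j$. Then $\|F-q\|$ is the sum of the absolute differences between seats and quota for four groups: the two colors, $\{a\}$ and $\{b\}$.

If $m\ge3$, parties $1,2,3$ are clones and two of them share a color. Merge these two, keeping their color. The two survivors and party $4$ are again clones. Continue until at most two local parties remain.

Each merge preserves the quota of every group and, by Lemma B.2, changes its seats by $O(s)$. In the final profile, every group is within $O(s)$ of its quota. Hence $\|F-q\|=O(ms)$ in the original profile. ∎

### C Proof of Theorem 4

We shall choose $c\le1/8$ at the end; no hidden constant depends on it. Suppose that $s=s_n(F)<cm$. Since $s\ge1$, we have $cm>1$. Put $B=ck$ and $T=\lfloor k/(8m)\rfloor$. Then $T\ge k/(16m)$, so
$$B/T\le16cm,\qquad 1/T\le16c. \tag{C.1}$$

Give every region $k$ voters. Each voter then carries *weight* $1/m$, measured in seats, and each region has weight $k/m\ge8T$. Write $L$ for the block of local parties.

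A *state* $(x,y,v)$ consists of integers $x,y\in[3T,4T]$ and a vector $v\in[0,3T]^m$ whose coordinates are multiples of $1/m$. A block profile *realizes* this state if the votes in each region $j$ have the following weights.

| order | $Lab$ | $bLa$ | $aLb$ | $abL$ or $baL$ |
|---|---|---|---|---|
| weight | $v_j$ | $x-v_j$ | $y-v_j$ | $k/m-x-y+v_j$ |

All the weights are nonnegative, and the quota of local party $j$ is $v_j$. The *canonical* realization has no votes $baL$. Let $G(x,y,v)\in\mathbb Z^m$ be its vector of local seats, which is well defined by anonymity. Put
$$\Gamma(x,y,v)=\sum_j\bigl(G_j(x,y,v)-v_j\bigr),\qquad\text{so that }|\Gamma|\le B .$$

Changing $baL$ to $abL$ both raises $a$ and lowers $b$. By Lemma B.1, the local seat vector of *every* realization is therefore within $O(s)$ of $G$.

#### Step 1: The local surplus is nearly constant on a typical cube

We track the surplus $\Phi=F_a-q_a\in[-B,B]$ under two kinds of moves between realizations.

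An *up-move* goes from a state $(x,y,v)$ to a state $(x-1,y,v')$, where $0\le v-v'\le\mathbf 1$. In region $j$, it changes weight $v_j-v_j'$ from $Lab$ to $aLb$, and weight $1-(v_j-v'_j)$ from $bLa$ to $baL$. This only raises $a$, so Lemma B.1 gives
$$\|(G(x-1,y,v')-G(x,y,v))^+\|=O(s). \tag{C.2}$$
The quota of $b$ is unchanged, and $b$ gains at most $O(s)$ seats. The surpluses of all parties sum to zero, so
$$\Delta\Phi\ge\Gamma(x,y,v)-\Gamma(x-1,y,v')-O(s).$$

A *down-move* goes from a state $(x,y,v)$ to a state $(x,y+1,v')$, where $0\le v'-v\le\mathbf 1$. It changes weight $v_j'-v_j$ from $bLa$ to $Lab$, and weight $1-(v'_j-v_j)$ from $abL$ to $aLb$. This only lowers $b$, and it preserves the quota of $a$. Hence $\Delta\Phi\ge-O(s)$.

We start from a canonical realization with $x=4T$ and $y=3T$, and perform $T$ rounds, each an up-move followed by a down-move. Initially every region has weight at least $T$ of type $abL$, so all these moves are possible.

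For $0\le t<T$, write
$$G_t(v)=G(4T-t,\,3T+t,\,v),\qquad G_t'(v)=G(4T-t-1,\,3T+t,\,v),$$
and define $\Gamma_t,\Gamma_t'$ likewise. By (C.2),
$$\Gamma'_t(v)\le\Gamma_t(v)+O(s). \tag{C.3}$$

Let $\mathcal U=\{0,1/m,\dots,1\}^m$. For $\beta\in\{0,\dots,3T-1\}^m$, put $Q=\beta+\mathcal U$ and
$$\omega(t,\beta)=\max_Q\Gamma_t-\min_Q\Gamma_t' .$$
Consider two runs that keep $v$ in $Q$.

- In the first, round $t$ starts at a maximizer of $\Gamma_t$, and its up-move ends at $\beta$.
- In the second, round $t$ starts at $\beta+\mathbf 1$, and its up-move ends at a minimizer of $\Gamma_t'$.

In both runs, the down-move can reach the start of the next round. Over a whole run, $\Phi$ increases by at most $2B$. Adding the two resulting inequalities and using (C.3) gives
$$\sum_{t=0}^{T-1}\bigl[\omega(t,\beta)+\Gamma_t(\beta+\mathbf 1)-\Gamma_t(\beta)\bigr]\le4B+O(Ts).$$

Now choose $t$, $\rho$, and $\alpha_j,\alpha'_j$ for $1\le j\le m$, independently and uniformly from $\{0,\dots,T-1\}$. Set $\beta_j=\rho+\alpha_j+\alpha_j'$. The average of $\Gamma_t(\beta+\mathbf 1)-\Gamma_t(\beta)$ over $\rho$ telescopes, and is at least $-2B/T$. Thus $\mathbb E\,\omega\le6B/T+O(s)$.

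For $u\in\mathcal U$, define the integer vector
$$H(u)=G_t(\beta+u)-G_t(\beta).$$
Put $\eta=\omega+C_0s$, where $C_0$ is a sufficiently large absolute constant. We claim that
$$\Bigl|\sum_j\bigl(H_j(u)-u_j\bigr)\Bigr|\le\eta, \tag{C.4}$$
$$\|(H(u)-H(u'))^+\|\le\eta\quad\text{whenever }u\le u'. \tag{C.5}$$

By (C.3), any two values of $\Gamma_t$ on $Q$ differ by at most $\omega+O(s)$. This proves (C.4). For (C.5), let $v\le v'$ lie in $Q$. By (C.2), $\|(G_t'(v)-G_t(v'))^+\|=O(s)$, and also
$$\|(G_t(v)-G'_t(v))^+\|=\Gamma_t(v)-\Gamma'_t(v)+\|(G'_t(v)-G_t(v))^+\|\le\omega+O(s).$$
Adding these two bounds proves (C.5).

In particular, $\eta\ge0$. By (C.1), $\mathbb E\,\eta=O(cm)$.

#### Step 2: Seats follow quotas on average

For a set $J$ of local parties, with complement $J^c$, define
$$D(J)=|J|-H_J(\mathbf 1_J),\qquad \Lambda(J)=H_{J^c}(\mathbf 1_J).$$
When each quota in $J$ grows by one, $D(J)$ is the number of seats that $J$ fails to gain, and $\Lambda(J)$ is the number gained by the other local parties. By (C.4), (C.5) and $H(0)=0$,
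$$|D(J)-\Lambda(J)|\le\eta,\qquad D(J)\ge-2\eta. \tag{C.6}$$

Choose $J$ uniformly, independently of the earlier variables. We show that $\mathbb E\,D(J)\le O(\sqrt c\,m)$.

Let $\sigma_j=1$ for $j\in J$ and $\sigma_j=-1$ otherwise. Put
$$v=\beta+\mathbf 1_J,\qquad \tilde G_j=\min\{(G_t)_j,\,3T\},\qquad h_j=\tilde G_j(v)-v_j .$$
Then $|h_j|\le3T$ and $\|h\|\le B$. The difference $\tilde G_j(v)-\tilde G_j(\beta)$ lies between $0$ and $H_j(\mathbf 1_J)$. By (C.5), the negative parts of the numbers $H_j(\mathbf 1_J)$ sum to at most $\eta$. Hence
$$\sum_j\sigma_j\bigl(\tilde G_j(v)-\tilde G_j(\beta)\bigr)\le H_J(\mathbf 1_J)+\eta .$$
We have $\mathbb E[\sigma_j\tilde G_j(\beta)]=0$, $\mathbb E[\sigma_jv_j]=1/2$ and $\mathbb E|J|=m/2$. Taking expectations gives
$$\mathbb E\,D(J)\le\mathbb E\,\eta-\sum_j\mathbb E[\sigma_jh_j]. \tag{C.7}$$

Let $z_j=v_j-\rho\in\{0,\dots,2T-1\}$ and $d_j=\min\{z_j,\,2T-1-z_j\}$. Of the $2T^2$ equally likely triples $(\alpha_j,\alpha'_j,\sigma_j)$, a given value of $z_j$ arises from $d_j$ with one sign and $d_j+1$ with the other. That value therefore has probability $(2d_j+1)/(2T^2)$, and
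$$\bigl|\mathbb E[\sigma_j\mid z_j]\bigr|=\frac1{2d_j+1}.$$

The pairs $(z_j,\sigma_j)$ are independent of each other and of $(t,\rho)$, while $h$ is a function of $(t,\rho,z)$. Split according to whether $d_j\ge\sqrt c\,T$. At most $2(\sqrt c\,T+1)$ values of $z_j$ fail this inequality, so
$$\sum_j\bigl|\mathbb E[\sigma_jh_j]\bigr|\le\sum_j\mathbb E\frac{|h_j|}{2d_j+1}\le\frac{B}{2\sqrt c\,T}+m\cdot2(\sqrt c\,T+1)\cdot\frac{3T}{2T^2}.$$
By (C.1), this is $O(\sqrt c\,m)$. With (C.7), the claimed bound follows.

Let $\bar D$ be the average of $D(J)$ over $J$ for given $(t,\beta)$. We can now fix $(t,\beta)$ so that
$$\varepsilon:=\bar D+3\eta=O(\sqrt c\,m).$$
By (C.6), both $\eta\le\varepsilon$ and $\bar D\le\varepsilon$.

#### Step 3: Seats follow quotas for every set

Let $A,A'$ be sets of local parties, and put $I=A\cap A'$. Then $I^c$ is the disjoint union of $A^c$ and $A\setminus A'$. By (C.5),
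$$H_{A^c}(\mathbf 1_I)\le\Lambda(A)+\eta,\qquad H_{A\setminus A'}(\mathbf 1_I)\le H_{A\setminus A'}(\mathbf 1_{A'})+\eta\le\Lambda(A')+2\eta .$$
Together with (C.6), this gives
$$D(A\cap A')\le D(A)+D(A')+6\eta .$$
For disjoint sets $I,I'$, (C.5) also gives
$$D(I\cup I')\le D(I)+D(I')+2\eta .$$

Fix any $J$ and choose $A$ uniformly. Let $A'$ agree with $A$ on $J$ and with $A^c$ outside $J$. Each of $A$, $A'$, $A^c$ and $(A')^c$ is uniformly distributed, and $J$ is the disjoint union of $A\cap A'$ and $A^c\cap(A')^c$. Applying the two inequalities and averaging gives $D(J)\le4\bar D+14\eta$. Consequently,
$$D(J)\le O(\varepsilon)\quad\text{and}\quad\Lambda(J)\le O(\varepsilon)\qquad\text{for every }J. \tag{C.8}$$

#### Step 4: Integrality

For $u\in[0,1]^m$, let $U\in\mathcal U$ be obtained by rounding each coordinate independently to a neighboring multiple of $1/m$, with $\mathbb E\,U=u$. The interpolation $\hat H(u)=\mathbb E\,H(U)$ is continuous.

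Consider the map $u\mapsto u+\frac12\mathbf 1-\hat H(u)$, with each coordinate truncated to $[0,1]$. By Brouwer's theorem it has a fixed point $u$. Partition the local parties into $J_<$, $J_=$ and $J_>$, according to how $\hat H_j(u)$ compares with $1/2$.

At the fixed point, $u_j=1$ on $J_<$ and $u_j=0$ on $J_>$. So always $\mathbf 1_{J_<}\le U\le\mathbf 1_{J_>^c}$, and (C.5) gives
$$\tfrac12|J_<|\ge\hat H_{J_<}(u)\ge|J_<|-D(J_<)-\eta,$$
$$\tfrac12|J_>|\le\hat H_{J_>}(u)\le\Lambda(J_>^c)+\eta .$$
By (C.8), both sets have size $O(\varepsilon)$.

Finally, let $u^0\in\mathcal U$ be $u$ rounded down. Then $u^0\le U$ and $\|U-u^0\|\le1$. By (C.4) and (C.5),
$$\|H(U)-H(u^0)\|=\sum_j\bigl(H_j(U)-H_j(u^0)\bigr)+2\|(H(u^0)-H(U))^+\|\le1+4\eta .$$
The same bound holds for $\|\hat H(u)-H(u^0)\|$. The vector $H(u^0)$ is integral, so every coordinate in $J_=$ contributes at least $1/2$ to this norm. Thus $|J_=|\le2+8\eta$.

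Adding the three sizes and using $cm>1$, we obtain
$$m\le2+O(\varepsilon)=O(\sqrt c\,m).$$
This is false for a sufficiently small absolute constant $c$. ∎
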